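\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tX}{\mathbf{X}}
\newcommand{\tx}{\mathbf{x}}
\newcommand{\tg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ta}{\mathbf{a}}
\newcommand{\te}{\mathbf{e}}
\newcommand{\tu}{\mathbf{u}}
\newcommand{\tv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tT}{\mathbf{T}}
\newcommand{\tW}{\mathbf{W}}
\newcommand{\tZ}{\mathbf{Z}}
\newcommand{\tJ}{\boldsymbol{J}}
\newcommand{\Id}{\boldsymbol{I}_d}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Fs}{\mathbf{F}_{\pm}^{(n)}}
\newcommand{\Fsa}{\mathbf{F}_{\pm,a}^{(n)}}
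\newcommand{\Ssa}{\mathbf{S}_{\pm,a}}
\newcommand{\Dto}{\stackrel{D}{\to}}
\newcommand{\eqD}{\stackrel{D}{=}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An elementary derivation of the null distribution\\ of one-sample center-outward tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlubinka and Hudecov\'a showed that the center-outward sign and Wilcoxon statistics of a symmetrized sample are asymptotically chi-square under central symmetry. A short, self-contained proof of this result is given. An optimal assignment is cut into two halves and each half is reflected, which shows that the assignment is almost surely unique and odd. Each statistic is therefore distributed exactly as a sum of fixed vectors with independent random signs, and its characteristic function is a product of cosines. No population transport map, consistency theorem or asymptotic representation is needed. General scores and the test with random signs are covered as well.
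\end{abstract}

\noindent\textbf{Keywords:} center-outward ranks and signs, central symmetry, optimal assignment, exact null distribution

\section{Introduction}

The null distributions of the univariate sign and Wilcoxon tests have a simple origin. Given the absolute values of a symmetric sample, the signs are independent fair coin tosses, so both statistics are sums of known constants with random signs, see \citet{HS67}.

In higher dimensions, ranks and signs can be defined by an optimal assignment of the data to a grid in the unit ball \citep{cherno,Hal21}. \citet{HH} used these center-outward (c-o) ranks and signs to construct two one-sample location tests. One of them splits the data at random, and its limit theory is taken from the two-sample results of \citet{HHH}. The other ranks the observations together with their reflections. The main theorem of \citet[Proposition~5]{HH} states that the resulting sign and Wilcoxon statistics have a $\chi^2_d$ limit. Its proof introduces the population c-o distribution function through the theorem of \citet{mccann}, and shows that both this function and its sample version are odd. It then adapts a consistency theorem of \citet{Hal21} to the symmetrized sample, and finally approximates the statistic in quadratic mean by a sum of independent vectors.

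The closest other work is due to \citet{HuSe23}, see also the review \citet{HuSe25}. They define signs and ranks relative to a compact group of orthogonal matrices, and prove their uniqueness, their distribution-freeness and the asymptotic normality of a signed-rank statistic (Propositions~2.1 and~2.2 and Theorem~3.1 there). For the group $\{\Id,-\Id\}$, their statistic is a sum of fixed vectors with random signs. However, their definition amounts to optimizing over odd assignments only. To deduce the theorem above from their results, one has to prove in addition that the unrestricted optimum is odd.

In this note, oddness and uniqueness are obtained together by one reflection argument. After that, the univariate reasoning applies unchanged and takes a few lines. Neither the population theory of the first approach nor the joint distribution of ranks and signs of the second is required, and no result on optimal transport is used. The ingredients are classical. The alternating cycles are those of \citet{konig}, and reflecting the two halves of a minimizer is a known device in the calculus of variations, see \citet{lopes}. No novelty is claimed for the sign-change step, whose multivariate form is already present in \citet{HuSe23}.

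Section~\ref{sec:prel} fixes the notation. The whole proof of the main theorem is in Section~\ref{sec:sym}. Section~\ref{sec:ran} is a complement, which derives the limit for the test with random signs from the same calculation.

\section{Preliminaries}\label{sec:prel}

Let $U_d$ be the distribution of $R\tZ$, where $R$ is uniform on $[0,1]$, $\tZ$ is uniform on the unit sphere of $\R^d$, and the two are independent. A \emph{grid} is a fixed finite list of points of the closed unit ball. Repeated points, such as copies of the origin, are allowed and count as separate members of the list. As in \citet{HH}, the uniform distribution on the grid is assumed to converge weakly to $U_d$ as the sample size grows.

An \emph{assignment} is a bijection $F$ from a finite set $\calX\subset\R^d$ to a grid of the same size. Its cost is
\[
  C(F)=\sum_{\tx\in\calX}\|\tx-F(\tx)\|^2 .
\]
The empirical c-o distribution function of $\calX$ is an assignment of minimal cost, see \citet{Hal21}. The c-o sign of $\tx$ is the direction of its image, and it is $\zero$ if the image is $\zero$.

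A \emph{score function} is a bounded function $J:[0,1]\to\R$ which is continuous on $(0,1)$; unbounded scores are treated in Remark~\ref{rem:unb}. Put
\[
  \tJ(\tu)=J(\|\tu\|)\frac{\tu}{\|\tu\|}\quad(\tu\neq\zero),\qquad \tJ(\zero)=\zero,\qquad
  \sigma_J^2=\frac1d\int_0^1J^2(r)\,\mathrm{d}r .
\]
The map $\tJ$ is odd, bounded and continuous $U_d$-almost everywhere. Since $\E\tZ\tZ^\top=\Id/d$, it has mean $\zero$ and variance matrix $\sigma_J^2\Id$ under $U_d$.

Throughout, $\eps_1,\eps_2,\dots$ are independent random variables, uniform on $\{-1,1\}$ and independent of the data.

\section{Test of a center of symmetry}

Let $\calX_n=(\tX_1,\dots,\tX_n)$ be a random sample from an absolutely continuous distribution on $\R^d$, $d\geq1$. Nothing is assumed about its moments or support. The null hypothesis is central symmetry about the origin,
\[
  H_0:\ \tX_1\eqD-\tX_1 .
\]

\subsection{Symmetrized sample}\label{sec:sym}

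The set $\calX_a=\{\pm\tX_1,\dots,\pm\tX_n\}$ has almost surely $2n$ points. Let $\Fsa$ be its empirical c-o distribution function for a symmetric grid $\calG_{2n}$, listed as $n$ pairs $\pm\tg_1,\dots,\pm\tg_n$, and let $\Ssa$ be the corresponding sign. Define
\[
  \tT_a=\frac1{\sqrt n}\sum_{i=1}^n\tJ\bigl(\Fsa(\tX_i)\bigr).
\]
The choices $J(r)=1$ and $J(r)=r$ give the sign and Wilcoxon statistics
\[
  \tT_{S,a}=\frac1{\sqrt n}\sum_{i=1}^n\Ssa(\tX_i),\qquad
  \tT_{F,a}=\frac1{\sqrt n}\sum_{i=1}^n\Fsa(\tX_i).
\]
Call an assignment \emph{odd} if it maps each pair $\pm\tX_i$ onto one of the pairs $\pm\tg_j$.

\begin{proposition}\label{prop:odd}
With probability one, all optimal assignments of $\calX_a$ to $\calG_{2n}$ agree as maps into $\R^d$, and
\begin{equation}\label{eq:odd}
  \Fsa(\tX_i)=s_i\tg_{\pi(i)}=-\Fsa(-\tX_i),\qquad i=1,\dots,n,
\end{equation}
for some permutation $\pi$ and signs $s_i\in\{-1,1\}$ depending on the data.
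\end{proposition}

\begin{proof}
The values of an odd assignment $F$ are determined by $\tv=(F(\tX_1),\dots,F(\tX_n))$, which belongs to a fixed finite subset of $\R^{nd}$, and $C(F)=2\|\calX_n-\tv\|^2$. The points equidistant from two distinct vectors form a hyperplane, and $\calX_n$ has a density. Hence, almost surely, odd assignments of equal cost have equal values.

Let now $F$ be any optimal assignment. Join $\tX_i$ to $-\tX_i$ by a red edge for every $i$, and join $F^{-1}(\tg_j)$ to $F^{-1}(-\tg_j)$ by a blue edge for every $j$. Each point of $\calX_a$ meets one edge of each color, so the graph is a disjoint union of alternating cycles of even length (possibly two). Taking every second point of each cycle splits $\calX_a$ into halves $A_1$ and $A_2$ such that every edge has one end in each half.

Thus $A_k$ contains exactly one point of each pair $\pm\tX_i$, and $F(A_k)$ contains exactly one member of each pair $\pm\tg_j$. The restriction of $F$ to $A_k$ therefore extends by reflection to an odd assignment $F_k$, $k=1,2$. Reflection preserves distances, so
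\[
  C(F_1)+C(F_2)=2\sum_{\tx\in A_1}\|\tx-F(\tx)\|^2+2\sum_{\tx\in A_2}\|\tx-F(\tx)\|^2=2\,C(F).
\]
Since $C(F)$ is minimal, both $F_1$ and $F_2$ are optimal. By the first paragraph, they have the same values, and these values do not depend on the choice of $F$. They are also the values of $F$, because $F=F_k$ on $A_k$.
\end{proof}

\begin{proposition}\label{prop:exact}
Under $H_0$, for every $n$,
\[
  \tT_a\eqD\frac1{\sqrt n}\sum_{j=1}^n\eps_j\tJ(\tg_j).
\]
\end{proposition}

\begin{proof}
The sample $(\eps_1\tX_1,\dots,\eps_n\tX_n)$ has the same distribution as $\calX_n$. It yields the same set $\calX_a$ and hence, by uniqueness, the same map $\Fsa$. By \eqref{eq:odd}, the statistic computed from this sample equals $n^{-1/2}\sum_i\eps_is_i\tJ(\tg_{\pi(i)})$. Given $\calX_n$, the products $\eps_is_i$ are independent and uniform on $\{-1,1\}$, and $\pi$ only reorders the sum.
\end{proof}

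The main theorem follows. Its second display is Proposition~5 of \citet{HH}.

\begin{proposition}\label{prop:main}
Under $H_0$, as $n\to\infty$,
\[
  \tT_a\Dto\mathsf{N}_d(\zero,\sigma_J^2\Id).
\]
In particular,
\[
  d\,\|\tT_{S,a}\|^2\Dto\chi^2_d\qquad\text{and}\qquad 3d\,\|\tT_{F,a}\|^2\Dto\chi^2_d .
\]
\end{proposition}

\begin{proof}
The map $\tJ\tJ^\top$ is even, bounded and continuous $U_d$-almost everywhere, so the weak convergence of the grid gives
\begin{equation}\label{eq:var}
  \boldsymbol{\Sigma}_n:=\frac1n\sum_{j=1}^n\tJ(\tg_j)\tJ(\tg_j)^\top
  =\frac1{2n}\sum_{\tg\in\calG_{2n}}\tJ(\tg)\tJ(\tg)^\top\to\sigma_J^2\Id .
\end{equation}
By Proposition~\ref{prop:exact}, the characteristic function of $\tT_a$ at $\bt\in\R^d$ is
\begin{equation}\label{eq:cos}
  \prod_{j=1}^n\cos\frac{\bt^\top\tJ(\tg_j)}{\sqrt n}
  =\exp\Bigl\{-\tfrac12\bt^\top\boldsymbol{\Sigma}_n\bt+O(1/n)\Bigr\}
  \to\exp\Bigl\{-\tfrac12\sigma_J^2\|\bt\|^2\Bigr\},
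\end{equation}
because $\tJ$ is bounded and $\log\cos x=-x^2/2+O(x^4)$ as $x\to0$. Finally, $\sigma_J^2=1/d$ for $J(r)=1$ and $\sigma_J^2=1/(3d)$ for $J(r)=r$.
\end{proof}

\begin{remark}
Oddness is also asserted in \citet[Proposition~3]{HH}. The argument there takes the observations in decreasing order of norm and matches each to the free grid point with the largest inner product. This greedy rule need not be optimal. Let $\te_1,\te_2$ be the standard basis of $\R^2$, and take the grid $\{\pm\te_1/2,\pm\te_2/2\}$ with $\tX_1=(4,3)^\top$ and $\tX_2=(3,1)^\top$. The rule gives $\pm\tX_i\mapsto\pm\te_i/2$ at cost $61$, while exchanging $\te_1$ and $\te_2$ costs $59$. The same failure occurs for all nearby samples.

Nor is oddness a consequence of symmetry alone. Averaging shows that symmetric transport problems have some symmetric optimal plan, see \citet{moameni}. But for the same grid with $\tX_1=(1,1)^\top$ and $\tX_2=(2,2)^\top$, there are optimal assignments which are not odd. The usual almost sure uniqueness for random samples cannot be quoted either, since the $2n$ points of $\calX_a$ have no joint density.
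\end{remark}

\begin{remark}
The three proofs use only that $\calX_n$ has a density on $\R^{nd}$ and that its distribution is invariant under sign changes of the individual observations. The tests are therefore exactly distribution-free over this whole class, which includes independent symmetric observations with different densities. Critical values for a finite $n$ can be simulated from Proposition~\ref{prop:exact} without solving any assignment problem. For $d=1$ and $g_j=j/(n+1)$, that proposition gives the classical null distributions of the sign and Wilcoxon statistics.
\end{remark}

\begin{remark}
By Proposition~\ref{prop:odd}, the map $\Fsa$ can be found by maximizing $\sum_i|\tX_i^\top\tg_{\pi(i)}|$ over permutations $\pi$ and choosing $s_i$ so that $s_i\tX_i^\top\tg_{\pi(i)}\geq0$. This is an assignment problem of size $n$ instead of $2n$. It is problem (2.2) of \citet{HuSe23} for the group $\{\Id,-\Id\}$ and the reference points $\tg_1,\dots,\tg_n$. Hence $\Fsa(\tX_i)$ almost surely coincides with their signed-rank of $\tX_i$.
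\end{remark}

\subsection{Test with random signs}\label{sec:ran}

Let $Y_1,Y_2,\dots$ be independent, uniform on $\{-1,1\}$ and independent of the data. Put $\tX_i^\circ=Y_i\tX_i$ and $n_+=\#\{i\leq n:Y_i=1\}$. Let $\Fs$ be the empirical c-o distribution function of $\tX_1^\circ,\dots,\tX_n^\circ$ for a grid $\bh_1,\dots,\bh_n$, which need not be symmetric. With $\bar{\tJ}_n=n^{-1}\sum_j\tJ(\bh_j)$, the other statistic of \citet{HH} is
\[
  \tT=\sqrt{\frac{n}{n_+(n-n_+)}}\sum_{i\leq n:\,Y_i=1}\Bigl[\tJ\bigl(\Fs(\tX_i^\circ)\bigr)-\bar{\tJ}_n\Bigr].
\]
Its limit, their Proposition~2, is quoted there from \citet{HHH}. It reduces to \eqref{eq:cos} by the device of \citet{hajek60}, which replaces a fixed sample size by a binomial one.

\begin{proposition}\label{prop:ran}
Under $H_0$, for almost every realization of $Y_1,Y_2,\dots$, the conditional distribution of $\tT$ converges weakly to $\mathsf{N}_d(\zero,\sigma_J^2\Id)$.
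\end{proposition}

\begin{proof}
Fix a realization with $n_+/n\to1/2$. The $\tX_i^\circ$ are then independent with a common density. The vector $(\Fs(\tX_i^\circ))_{i\leq n}$ is the rearrangement of the grid nearest to $(\tX_i^\circ)_{i\leq n}$, and it is almost surely unique, since ties lie in finitely many hyperplanes. It is therefore exchangeable, that is, distributed as $(\bh_{\rho(i)})_{i\leq n}$ for a uniform random permutation $\rho$. Hence the sum in $\tT$ is distributed as $\tW_{n_+}$, where
\[
  \tW_k=\sum_{i=1}^k\ta_{\rho(i)},\qquad \ta_j=\tJ(\bh_j)-\bar{\tJ}_n .
\]
Put $v_n=n^{-1}\sum_j\|\ta_j\|^2=O(1)$. Since $\sum_j\ta_j=\zero$, we have $\E\,\ta_{\rho(i)}^\top\ta_{\rho(l)}=-v_n/(n-1)\leq0$ for $i\neq l$. If $N$ is binomial with parameters $(n,1/2)$ and independent of $\rho$, it follows that
\[
  \E\|\tW_{n_+}-\tW_N\|^2\leq v_n\,\E|n_+-N|=o(n).
\]
The set $\{\rho(1),\dots,\rho(N)\}$ is uniform over all subsets of $\{1,\dots,n\}$, so
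\[
  \frac{2}{\sqrt n}\tW_N\eqD\frac1{\sqrt n}\sum_{j=1}^n(1+\eps_j)\ta_j
  =\frac1{\sqrt n}\sum_{j=1}^n\eps_j\tJ(\bh_j)-\frac{\bar{\tJ}_n}{\sqrt n}\sum_{j=1}^n\eps_j .
\]
The last term tends to zero in probability, because $\bar{\tJ}_n\to\int\tJ\,\mathrm{d}U_d=\zero$. The first term has the required limit by \eqref{eq:var} and \eqref{eq:cos}, applied to the grid $\pm\bh_1,\dots,\pm\bh_n$. The normalizing factor in $\tT$ equals $(2+o(1))/\sqrt n$, and the claim follows.
\end{proof}

\begin{remark}\label{rem:unb}
In Propositions~\ref{prop:main} and~\ref{prop:ran}, the boundedness of $J$ can be replaced by the condition
\[
  \E\|\boldsymbol{\xi}_n\|^2\to\int_0^1J^2(r)\,\mathrm{d}r<\infty,
\]
where $\boldsymbol{\xi}_n$ is the value of $\tJ$ at a uniformly chosen grid point, cf.\ \citet[Assumption~3.1]{HHH}. Indeed, $\boldsymbol{\xi}_n\Dto\tJ(R\tZ)$, so the condition makes $\|\boldsymbol{\xi}_n\|^2$ uniformly integrable. This gives \eqref{eq:var}, $v_n=O(1)$ and $\bar{\tJ}_n\to\zero$. It also gives
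\[
  \E\Bigl(\|\boldsymbol{\xi}_n\|^2\,\mathbb{I}_{[\|\boldsymbol{\xi}_n\|>\delta\sqrt n]}\Bigr)\to0\qquad\text{for every }\delta>0,
\]
which is the Lindeberg condition for the sums with random signs. The Lindeberg--Feller theorem then takes the place of \eqref{eq:cos}. On the usual grids with equally populated radii $i/(n_R+1)$, $i=1,\dots,n_R$, the condition is a convergence of Riemann sums. It holds whenever $J^2$ is monotone and integrable, in particular for the van der Waerden scores.
\end{remark}

\end{document}
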